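# Exact Interval Formulas for Population Parameters: Which Operations Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Straightforward interval computations usually overestimate the range of a function. Ferson, Ginzburg, Kreinovich, Longpré, and Aviles expected that no formula for the finite population variance avoids this excess width. We show that the answer depends on the operations allowed.

First, consider tame (o-minimal) operations with at most two arguments, which include arithmetic, min, max, and the elementary functions. With these, the variance of $n$ values has an exact formula if and only if $n\le 3$. The obstruction is an easily checked condition on first and second derivatives. It also applies to correlation for $n\ge5$, and to almost every nonlinear polynomial in three or more variables near any point where two partial derivatives vanish.

In contrast, every sum of squares of affine functions, including the variance for every $n$, has a formula that is exact on all boxes. It suffices to allow either semialgebraic operations with three arguments or arbitrary continuous operations with two. For the variance, such formulas have length at least $2^{n^{1/7}}$ for large $n$. Finally, with continuous operations of at most two arguments, a multilinear polynomial has a formula exact on all boxes only if it has one in which no variable is repeated.

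## 1 Introduction

### 1.1 Formulation of the Problem

Suppose that each of the values $x_1,\ldots,x_n$ is only known to lie in an interval $\mathbf x_i$. We then want the range, over the box $\mathbf x_1\times\ldots\times\mathbf x_n$, of a population parameter $f$, such as the variance

$$\sigma^2=\frac1n\sum_{i=1}^n(x_i-\mu)^2,\qquad \mu=\frac1n\sum_{i=1}^n x_i. \tag{1.1}$$

The simplest method is to evaluate a formula for $f$ on intervals.

By a *formula* we mean a finite list of *nodes*. Each node is a variable, a constant, or an operation applied to earlier nodes, and on real inputs the last node equals $f$. The *length* is the number of operations. A formula is *binary* if each operation has at most two arguments.

In *straightforward interval computations*, each operation returns the smallest closed interval containing its values on the product of its argument intervals. We require the operation to be defined and bounded there. The final interval always contains the range of $f$. A formula is *exact on* a box $B$ if it returns the range for every box contained in $B$, and *exact* if it does so for all boxes.

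A *single-use* expression, in which no variable is repeated, is exact when its operations are continuous [11]. Formula (1.1) is not exact. Ferson et al. [5, Section 1.2.1] proposed that the variance has no single-use expression, and that without one, excess width is probably unavoidable in any analytical expression. Their evidence was the NP-hardness of computing its upper endpoint.

This is a special case of a basic question of interval computations: when can excess width be removed by rewriting the formula?

### 1.2 Known Results Do Not Answer This Question

#### 1.2.1 Complexity Results

NP-hardness is an argument against short formulas only. It does not exclude long ones. The known algorithms for the variance [2, 5] treat the endpoints as separate numbers, so they are not formulas in the above sense.

#### 1.2.2 Results on Special Operations

On real inputs, every continuous function on a box has a continuous binary formula [9]. For intervals, the closest earlier work is by Nguyen, Kreinovich, Nesterov, and Nakamura [12]. They showed that smooth unary and binary operations do not suffice in general, and argued for supporting operations with more arguments. Other limitations are known for the four arithmetic operations [6] and for ReLU networks [10].

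Smoothness is a serious restriction, because it excludes min and max. With piecewise linear operations, the excess width of any continuous function on a given box can be made arbitrarily small [1]. The question is whether it can be made zero.

### 1.3 We Need to Consider All Reasonable Operations

We call a formula *tame* if its operations, restricted to the bounded boxes on which they are used, are definable in one o-minimal expansion of the real field [3]. Informally, this rules out infinite oscillation. All semialgebraic operations are tame, including discontinuous ones. By [4], we may add exp, log, real powers, and all functions analytic on a neighborhood of the box.

The following table lists the values of $n$ for which, by our results, an exact formula exists.

| Operations | Variance | Covariance |
|---|---|---|
| continuous and tame, at most 2 arguments | only $n\le3$ | only $n\le2$ |
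| continuous, at most 2 arguments | all $n$ | only $n\le2$ |
| continuous and tame, at most 3 arguments | all $n$ | not settled here |

All proofs are in Section 6.

## 2 First Result: Tame Binary Operations Usually Cannot Avoid Excess Width

Subscripts denote partial derivatives.

**Theorem 2.1.** *Let $f(x,y,z)$ be twice continuously differentiable on a box $B$. Suppose that at an interior point $p$ we have $f_y=f_z=0$, while the five numbers*

$$f_x,\qquad f_{zz},\qquad f_{yz},\qquad f_{yy}f_{zz}-f_{yz}^2,\qquad f_{xy}f_{zz}-f_{xz}f_{yz} \tag{2.1}$$

*are nonzero. Then for every tame binary formula for $f$ on $B$, there is a non-empty open set of points $q$ with the following property. For some $c(q)>0$ and all small $\Delta>0$, both endpoints computed on the cube $q+[-\Delta,\Delta]^3$ differ from the exact ones by at least $c(q)\Delta$.*

*Comment.* Thus the excess width has the same order as the measurement error, however long the formula is. Centered forms escape this conclusion because they change the formula with the midpoint of the box.

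For a function of more variables, we fix all but three of them. The condition (2.1) is then typical.

**Corollary 2.2.** *Let $n\ge3$ and $d\ge2$. All polynomials $f$ of degree at most $d$ in $n$ variables, except for a set of measure zero, have the following property. If two partial derivatives of $f$ vanish at an interior point of a box $B$, then no tame binary formula for $f$ is exact on $B$.*

For non-negative quadratic forms we get a complete answer. Given a symmetric matrix $A$, join $i$ and $j$ when $A_{ij}\ne0$. The *blocks* of $A$ are its principal submatrices on the connected components of this graph.

**Theorem 2.3.** *A positive semidefinite form $x^TAx$ has an exact tame binary formula if and only if every block of $A$ has rank at most 2. In particular, $\sigma^2$ has such a formula if and only if $n\le3$. When a formula exists, its operations can be taken continuous and semialgebraic.*

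**Example.** Put $M=\max(a,b,0)$ and

$$H(a,b)=\tfrac34M^2+\bigl(\max(\min(a,b)-M/2,\,0)\bigr)^2.$$

This is the minimum of $\alpha^2-\alpha\beta+\beta^2$ over $\alpha\ge a$, $\beta\ge b$. For $n=3$, an exact formula is

$$\sigma^2=\frac29\max_{\{i,j,k\}=\{1,2,3\}}\max\bigl(H(x_i-x_k,\,x_j-x_k),\ H(x_k-x_i,\,x_k-x_j)\bigr).$$

On $[0,1]^3$ it returns $[0,2/9]$, while (1.1) returns $[0,1]$. On $[0,1]\times[0,1]\times[3,4]$ it returns $[8/9,32/9]$.

## 3 Second Result: Ternary Operations, or Continuous Binary Ones, Make the Variance Exact

For $0<\varepsilon\le1$, define the continuous semialgebraic operation

$$T_\varepsilon(a,b,c)=a+\tfrac12\sqrt{s^2+e^2}, \tag{3.1}$$

where

$$s=\max(b-a,0),\qquad e=\min\Bigl(\max\Bigl(\frac{c-b}{\varepsilon},0\Bigr),\ \frac{\varepsilon s}{8}\Bigr).$$

**Theorem 3.1.** *Every sum of squares of affine functions, in any number of variables, has an exact formula that uses only addition, multiplication by constants, max, squaring, and operations $T_\varepsilon$.*

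This covers the variance, variances with fixed non-negative weights, and squared Mahalanobis distances with a fixed matrix. It also covers the residual sum of squares of a linear regression with exact regressors and interval responses.

The third argument can be traded for tameness.

**Theorem 3.2.** *Every sum of squares of affine functions has an exact binary formula whose operations are continuous.*

*Comment.* Hence tameness cannot be omitted from Section 2. The operations in Theorem 3.2 consist of infinitely many algebraic pieces that repeat on smaller and smaller scales.

## 4 Third Result: Exact Formulas for the Variance Are Long

The results of Section 3 are existence results, not feasible algorithms. The difficulty found in [5] shows up in the length of the formula. This follows from known bounds for monotone real circuits [7, 13], with no complexity assumption.

**Theorem 4.1.** *Fix $k\ge2$ and $\delta\ge0$. Consider a formula for $\sigma^2$ built from arbitrary operations with at most $k$ arguments. If, on every box, its upper endpoint exceeds the exact one by at most $\delta$, then its length is at least $2^{n^{1/7}}$, provided that $n$ is large enough.*

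## 5 Beyond the Variance: What Else Can Be Said?

### 5.1 Finite Population Covariance

The covariance

$$C=\frac1n\sum_{i=1}^n(x_i-\mu_x)(y_i-\mu_y)$$

is *multilinear*: it has degree at most one in each variable. For such polynomials, the principle suggested in [5] is true for all continuous binary formulas, tame or not.

**Theorem 5.1.** *A real multilinear polynomial has an exact binary formula with continuous operations if and only if it has a single-use expression built from constants, addition, and multiplication.*

**Corollary 5.2.** *The covariance has an exact binary formula with continuous operations if and only if $n\le2$.*

*Comment.* The algebraic step of the proof is close to the theorem of Volkovich [14] that single-use polynomials can be recognized from their restrictions to three variables. We give a direct argument.

### 5.2 Finite Population Correlation

**Corollary 5.3.** *For every $n\ge5$, there is a data set with $\sigma_x\sigma_y>0$ near which no tame binary formula for $\rho=C/(\sigma_x\sigma_y)$ is exact.*

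### 5.3 Open Problems

We do not know whether some fixed number of arguments suffices for exact formulas for covariance and correlation for all $n$. We also leave open the tame binary case of correlation for $n=3,4$, and the shortest possible length in Theorem 3.1.

## 6 Proofs

### Proof of Theorem 2.1

**1°.** We use standard facts from [3]. Anything defined from tame objects by a first-order formula is tame. Tame functions of one variable have one-sided limits. Tame functions are $C^1$ outside a nowhere dense tame set, and tame sets decompose into cells. We need the following consequence.

> **(L)** Let $\varphi(t,r)$ be tame, for $t$ in an open set and small $r>0$. For $t$ outside a nowhere dense tame set, $\varphi(t',r)$ has a limit $\varphi^0(t)\in[-\infty,\infty]$ as $(t',r)\to(t,0+)$. Where this limit is finite, $\partial\varphi/\partial t_i\to\partial\varphi^0/\partial t_i$.

For the first claim we may assume that $\varphi$ is bounded. Let $\varphi^0$ be its pointwise limit. For each integer $k\ge1$, choose a tame $r_k(t)>0$ such that $|\varphi-\varphi^0|<1/k$ when $r<r_k(t)$. The joint limit exists wherever $\varphi^0$ and all $r_k$ are continuous. Such points are dense by Baire's theorem. The set where the joint limit exists is tame, so its complement is nowhere dense.

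Apply the first claim also to $\partial\varphi/\partial t_i$. By the mean value theorem, its limit cannot be infinite on an open set where $\varphi^0$ is finite. The second claim now follows from locally uniform convergence.

**2°.** Let us choose coordinates. Put $D=f_{yy}f_{zz}-f_{yz}^2$. Near $p$, the equations $f_y=f_z=0$ define a $C^1$ curve $y=Y(x)$, $z=Z(x)$, with

$$Y'=-(f_{xy}f_{zz}-f_{xz}f_{yz})/D.$$

On this curve put $\theta_0(x)=-f_{yz}/f_{zz}$. By changing the signs of $f,x,y,z$ if necessary, in this order, we arrange that

$$D/f_{zz}>0,\qquad f_x>0,\qquad Y'>0,\qquad \theta_0>0.$$

Write

$$x=\xi,\qquad y=Y(\xi)+r,\qquad z=Z(\xi)+\theta r,$$

where $r>0$ and $\theta$ lies on the side of $\theta_0(\xi)$ on which $f_{zz}\cdot(\theta-\theta_0)>0$. For any differentiable $g$,

$$g_r=g_y+\theta g_z,\qquad g_\theta=rg_z,\qquad g_\xi=g_x+Y'g_y+Z'g_z. \tag{6.1}$$

Say that a property holds *eventually* if it holds for all $\xi>p_1$ close enough to $p_1$, then all $\theta$ on the chosen side close enough to $\theta_0(\xi)$, then all small enough $r$. Every tame property either holds eventually or fails eventually. If it holds eventually, it holds on an open cell

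$$p_1<\xi<\xi_1,\qquad 0<\pm(\theta-\theta_0(\xi))<\theta_1(\xi),\qquad 0<r<r_1(\xi,\theta),$$

with $\theta_1,r_1$ positive and continuous. We work on such a cell and shrink it finitely many times. In particular, we may assume that all nodes are $C^1$ there and that the exceptional sets in (L) are avoided.

**3°.** Let $[L_g,U_g]$ be the interval computed for a node $g$ on the cube $q+[-\Delta,\Delta]^3$, and put

$$\omega_g(q)=\liminf_{\Delta\to0}\frac{\min\bigl(U_g-g(q),\ g(q)-L_g\bigr)}{\Delta}.$$

Since this interval contains the range of $g$, we have $\omega_g\ge\|\nabla g\|$. Here gradients are taken in $x,y,z$, and the norm is the $\ell_1$ norm. Call $g$ *sharp* if eventually $\nabla g\ne0$ and $\omega_g=\|\nabla g\|$. It suffices to show that the last node is not sharp.

Let $g=G(u,v)$ be sharp. (A unary operation gets a dummy constant argument.) We claim that one of the following holds eventually:

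- (a) $\nabla g$ is parallel to the gradient of a sharp argument;
- (b) $u$ and $v$ are sharp with independent gradients, the partial derivatives $G_1,G_2$ at $(u,v)$ are nonzero, and $G_1\nabla u$ and $G_2\nabla v$ have opposite signs in no coordinate.

**3.1°.** Suppose that $\nabla u$ and $\nabla v$ are independent. Then $(u,v)$ is an open map, so eventually $G$ is $C^1$ near $(u,v)$. Omitting terms with $G_i=0$, we get

$$\omega_g\ge|G_1|\omega_u+|G_2|\omega_v\ge|G_1|\,\|\nabla u\|+|G_2|\,\|\nabla v\|\ge\|\nabla g\|.$$

Equality throughout gives (a) or (b).

**3.2°.** Suppose that the gradients are dependent. Since $\nabla g\ne0$, the map $(u,v)$ has rank one. Locally, therefore, $u=U(g)$ and $v=V(g)$, where $U,V$ are $C^1$ and $G(U(\tau),V(\tau))=\tau$. If an argument is sharp, (a) holds.

Otherwise each argument $h$ is either constant or has $\omega_h>\|\nabla h\|$. Then for some $\kappa>1$ and small $\Delta$, the values $U(\tau)$ and $V(\tau)$ lie in the intervals computed for $u$ and $v$ whenever $|\tau-g(q)|\le\kappa\|\nabla g\|\Delta$. This gives $\omega_g\ge\kappa\|\nabla g\|$, a contradiction.

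**4°.** Call a sharp node *good* if its gradient is eventually non-negative in all coordinates, or non-positive in all. In the second case we consider its negative instead. For a good node put

$$\lambda_g(\xi,\theta)=\lim_{r\to0}\frac{g_z}{g_r}\in[0,1/\theta],$$

with $\lambda_g=0$ if $g_r=0$ eventually. There are three possibilities:

- $g$ is *light*: $\lambda_g=0$;
- $g$ is *heavy*: $\lambda_g$ has a positive limit as $\theta\to\theta_0$;
- $g$ is *critical*: $\lambda_g>0$, but $\lambda_g\to0$ as $\theta\to\theta_0$.

The variables $x$ and $y$ are light, and $z$ is heavy. With second derivatives taken on the curve,

$$f_y=r(f_{yy}+\theta f_{yz})+o(r),\qquad f_z=rf_{zz}(\theta-\theta_0)+o(r).$$

Also $f_{yy}+\theta_0f_{yz}=D/f_{zz}>0$. So if the last node were sharp, it would be good and critical. We show that no good node is critical.

**5°.** Let $g=G(u,v)$ be the first good critical node. Case (a) is impossible. By (b), $u$ and $v$ are good, and with our sign convention $G_1,G_2>0$. Both $u_r$ and $v_r$ are positive, since otherwise $\lambda_g$ would equal $\lambda_v$ or $\lambda_u$. We have

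$$\lambda_g=w\lambda_u+(1-w)\lambda_v,\qquad\text{where } w(\xi,\theta)=\lim_{r\to0}\frac{G_1u_r}{g_r}.$$

Hence one argument, say $u$, is heavy, and the other is light. Consequently

$$\lambda_g=w\lambda_u,\qquad 0<w<1,\qquad w\to0\ \text{ as }\theta\to\theta_0. \tag{6.2}$$

**6°.** Each $h\in\{u,v,g\}$ is bounded and strictly increasing in $r$, so it has a finite limit $\hat h<h$ as $r\to0$. By l'Hôpital's rule,

$$\iota_h:=\lim_{r\to0}\frac{rh_r}{h-\hat h}=\lim_{r\to0}\frac{\log(h-\hat h)}{\log r}\in[0,\infty].$$

Fix $\xi$ and let $\theta'<\theta''$. For small $r$, monotonicity in $z$ and then in $y$ gives

$$h(\theta',r)\le h(\theta'',r)\le h(\theta',r\theta''/\theta').$$

Thus $\hat h$ and $\iota_h$ depend only on $\xi$. By (L), $h_\xi\to\hat h'$.

For $h\in\{v,g\}$, the ratio $h_z/h_y$ is eventually as small as we wish. By (6.1), there are positive constants $c_1,c_2$ with

$$c_1(h_x+h_y)\le h_\xi\le c_2(h_x+h_y),\qquad h_\xi\ge c_1h_r.$$

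The last inequality gives $\hat h(\xi+r/c_1)\ge h(\xi,\theta,r)>\hat h(\xi)$ for small $r$. Hence eventually $\hat v'>0$ and $\hat g'>0$. Moreover,

$$G_2\le\frac{g_x+g_y}{v_x+v_y}\le\frac{c_2}{c_1}\cdot\frac{g_\xi}{v_\xi},$$

so $G_2$ stays bounded as $r\to0$.

**7°.** As $r\to0$, the point $(u,v)$ tends to the point $(\hat u(\xi),\hat v(\xi))$ of a curve $\Gamma$. Since $\hat v'>0$, this curve is a graph over the $v$-axis. The map $(u,v)$ is open, so eventually its values lie strictly on one side of $\Gamma$.

Apply (L) on that side, with $v$ and the horizontal distance to $\Gamma$ as coordinates. We find that $G_1$ and $G_2$ have limits $\gamma_1(\xi)$ and $\gamma_2(\xi)$ that do not depend on $\theta$.

At least one of these limits is finite and positive. Indeed, $\gamma_2$ is finite by 6°, so suppose that $\gamma_2=0$. If $\hat u$ were constant, (L) applied to $G$ would give $\gamma_2=\hat g'/\hat v'>0$. Hence $\hat u'\ne0$. Now $g_\xi=G_1u_\xi+G_2v_\xi$ gives $\gamma_1=\hat g'/\hat u'$, which is finite and nonzero.

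**8°.** Let $h\in\{u,v\}$ be an argument whose limit $\gamma_i$ is finite and positive. Then $g_r/h_r\to\Theta$, where $\Theta=\gamma_1/w$ if $h=u$, and $\Theta=\gamma_2/(1-w)$ if $h=v$. By l'Hôpital's rule, also $(g-\hat g)/(h-\hat h)\to\Theta$. Using (6.1), we obtain

$$\frac{\partial}{\partial\theta}\log\frac{g-\hat g}{h-\hat h}=\bigl(\lambda_g-\lambda_h+o(1)\bigr)\,\frac{rh_r}{h-\hat h}.$$

By (L), the left side tends to the finite number $\partial\log\Theta/\partial\theta$. By (6.2), $\lambda_g\ne\lambda_h$. Therefore $\iota_h$ is finite and

$$\frac{\partial\log\Theta}{\partial\theta}=\iota_h(\lambda_g-\lambda_h).$$

For either choice of $h$, this equation reads

$$\frac{\partial w}{\partial\theta}=\iota_h\lambda_u\,w(1-w).$$

So for fixed $\xi$ we have $|\partial\log w/\partial\theta|\le\iota_h/\theta$, which is bounded near $\theta_0>0$. Hence $w$ cannot tend to 0 as $\theta\to\theta_0$. This contradicts (6.2) and completes the proof.

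### Proof of Corollary 2.2

Fix three of the variables and call them $x,y,z$. At any point $q$, the first and second derivatives of a polynomial of degree at most $d$ can be prescribed arbitrarily. By Sard's theorem, for almost every $f$ the set $\{f_y=f_z=0\}$ is empty or a manifold of dimension $n-2$.

The pairs $(f,q)$ for which, in addition, one of the numbers (2.1) vanishes form an algebraic set of codimension 3. So for almost every $f$, these points $q$ form a set of dimension at most $n-3$. The points satisfying the hypothesis of Theorem 2.1 are therefore dense in the manifold. There are only finitely many choices of $x,y,z$, and the corollary follows.

### Proof of Theorem 2.3

**1°.** Suppose that some block has rank at least 3. Write it as the Gram matrix of vectors $a_1,a_2,\ldots$, ordered so that each vector after the first is non-orthogonal to an earlier one.

Let $a_j$ be the first vector not parallel to $a_1$. It is non-orthogonal to $a_1$. Let $a_k$ be the first vector outside the span of $a_1,a_j$. It is non-orthogonal to $a_1$ or to $a_j$. Setting all other variables to 0, we obtain a positive definite $3\times3$ matrix $A_0$ whose graph is connected.

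The graph of $A_0^{-1}$ is also connected, so both graphs have at least two edges. Choose an edge of $A_0$ and a different edge of $A_0^{-1}$, and name the variables so that these edges are $yz$ and $xy$ respectively.

At $p=A_0^{-1}(1,0,0)^T$ we have $f_y=f_z=0$, and the first four numbers in (2.1) are nonzero. The fifth is a nonzero multiple of $(A_0^{-1})_{xy}$. So Theorem 2.1 applies.

**2°.** A block of rank at most 2 has an exact formula of the required kind, by Part 6° of the next proof. Different blocks involve different variables, so the sum of these formulas is exact.

Finally, the variance has one block, of rank $n-1$.

### Proof of Theorems 3.1 and 3.2

**1°.** For a polyhedral cone $K$ in a Euclidean space $E$, put

$$N_K(p)=\max\{\langle w,p\rangle:\ w\in K,\ |w|\le1\}.$$

Here a *gate* is a continuous nondecreasing function $G$ that commutes with translations:

$$G(a_1+t,\ldots,a_k+t)=G(a_1,\ldots,a_k)+t.$$

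A *$K$-circuit* is a composition of gates whose inputs are linear forms $\langle c,p\rangle$ with $c\in K$. The input $c=0$ is allowed. If a $K$-circuit computes $h$, then rescaling its inputs and gates gives a $K$-circuit for any positive multiple of $h$.

The operation $T_\varepsilon$ is a gate. Indeed, in the region where $s>0$ and $e=(c-b)/\varepsilon$, put $m=\sqrt{s^2+e^2}$. The partial derivatives there are

$$1-\frac{s}{2m},\qquad \frac{s-e/\varepsilon}{2m},\qquad \frac{e}{2\varepsilon m},$$

and all are non-negative. In each of the other regions, $T_\varepsilon$ is a fixed convex combination of $a$ and $b$. Both max and $T_\varepsilon$ are unchanged by rescaling.

We will prove the following by induction on $\dim E$.

> **Claim.** $N_K$ is computed by a $K$-circuit with gates max and $T_\varepsilon$, and also by a $K$-circuit whose gates have two arguments.

**2°.** Let us first derive the theorems from the Claim. Treating the constant 1 as an extra variable, we may assume that $f(x)=|Ax|^2$ for a linear map $A$ into $E$. For each sign vector $\pi$, let

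$$K_\pi=\{w:\ \pi_i(A^Tw)_i\ge0\text{ for all }i\}.$$

These cones cover $E$, so

$$f(x)=\Bigl(\max_\pi N_{K_\pi}(Ax)\Bigr)^2. \tag{6.3}$$

Write each input of the $K_\pi$-circuit as the single-use expression $\sum_i(A^Tc)_ix_i$. On a given box, all these inputs are smallest at one common vertex and largest at the opposite vertex. Nondecreasing gates preserve this property. So each $N_{K_\pi}(Ax)$ is evaluated exactly, and the upper endpoint of (6.3) is exact.

For the lower endpoint, let $p^*$ be the point of least norm in the image of the box under $A$. If $p^*=0$, the computed lower endpoint is 0, as required. Otherwise choose $\pi$ with $w=p^*/|p^*|\in K_\pi$. The image is convex, so on the whole box

$$N_{K_\pi}(Ax)\ge\langle w,Ax\rangle\ge|p^*|.$$

Thus the lower endpoint is exact too.

(By cone duality, $N_{K_\pi}(Ax)^2$ is the minimum of $f(x+v)$ subject to $\pi_iv_i\ge0$ for all $i$. For the variance with $n=3$, this gives the Example in Section 2.)

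**3°.** We now prove the Claim. If $\dim E\le1$ or $K=\{0\}$, then $N_K$ is a maximum of at most three inputs.

Otherwise, fix a unit vector $u\in K$, and let $K'$ be the orthogonal projection of $K$ onto $u^\perp$. Put

$$s=\langle u,p\rangle,\qquad d=N_{K'}(p).$$

By induction, $d$ is computed by a $K'$-circuit. If $c'\in K'$ is the projection of $c\in K$, then for small $\varepsilon$,

$$u+\varepsilon c'=(1-\varepsilon\langle c,u\rangle)u+\varepsilon c\in K.$$

Since $K'$ is finitely generated, one $\varepsilon\le1$ works for all $c'\in K'$ with $|c'|\le1$, and for all inputs of this circuit.

Rescale the circuit by $\varepsilon$ and add $s$ to every input. Gates commute with translations, so we obtain a $K$-circuit for $s+\varepsilon d$.

Put $\eta=\varepsilon/8$. For $s>0$ let

$$e=\min(d,\eta s),\qquad M_u=\sqrt{s^2+e^2},$$

and for $s\le0$ let $e=M_u=0$. Then

$$M_u=2\,T_\varepsilon(0,\ s,\ s+\varepsilon d), \tag{6.4}$$

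so $M_u$ is computed by a $K$-circuit.

**4°.** Let us compare $M_u$ with $N_K$.

**4.1°.** We always have $M_u\le N_K$. This is clear for $s\le0$. For $s>0$, choose $k\in K'$ with $|k|\le1$ and $\langle k,p\rangle=d$. The vector $w=(su+ek)/M_u$ lies in $K$, has norm at most 1, and satisfies $\langle w,p\rangle=(s^2+ed)/M_u\ge M_u$.

**4.2°.** Every $w\in K$ has the form $\alpha u+w'$ with $w'\in K'$, and $\langle w,p\rangle\le\alpha s+|w'|d$. Hence $N_K\le\sqrt{s^2+d^2}$. It follows that $M_u=N_K$ whenever $s>0$ and $d\le\eta s$.

**4.3°.** Suppose that $N=N_K(p)>0$. Projecting $p$ onto $K$, write $p=Nw+q$. Here $w\in K$ is a unit vector, $\langle q,w\rangle=0$, and $\langle q,c\rangle\le0$ for all $c\in K$.

Let $w=\alpha u+w'$ be so close to $u$ that $|w'|<\eta(\alpha-\frac12)$. Then both $u/2$ and $w-u/2$ lie in $K$. Their inner products with $q$ are non-positive and add up to 0, so $\langle q,u\rangle=0$. Consequently $\langle q,c'\rangle\le0$ on $K'$ as well. Thus

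$$s=N\alpha>0,\qquad d\le N|w'|\le\eta s,$$

and $M_u(p)=N_K(p)$ by 4.2°.

**4.4°.** The neighborhoods from 4.3° cover the compact set of unit vectors in $K$. A finite subcover gives

$$N_K=\max(0,M_{u_1},\ldots,M_{u_l}).$$

This proves the first half of the Claim, and Theorem 3.1.

**5°.** For the second half, we must compute $M_u$ from $s$ and $s+\varepsilon d$ by gates with two arguments.

Such gates include min, max, and $a+h(b-a)$ for any nondecreasing 1-Lipschitz function $h$. Using the input 0 and rescaling, we can also form sums and apply any nondecreasing Lipschitz function of one variable.

Put $\tilde s=\max(s,0)$. Clamping $s+\varepsilon d$ between $\tilde s$ and $(1+\varepsilon\eta)\tilde s$ gives $t=\tilde s+\varepsilon e$. From now on we write $s$ for $\tilde s$, so that $0\le e\le\eta s$.

Define five positive nondecreasing functions:

- $\beta(a)=1$ on $[\frac12,4]$;
- $\varphi(a)=a^2-a+1$ on $[\frac12,4]$;
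- $\chi(a)=\min(7a-3,\,4)$ on $[\frac12,4]$;
- $h(1+a)=\frac12+(a/\varepsilon)^2$ for $0\le a\le4\varepsilon\eta$;
- $\psi(a)=\sqrt{a-3/2}$ on $[\frac74,18]$.

Extend each function $F$ in this list by the rule $F(64a)=64F(a)$, by linear interpolation across the gaps, and by 0 for $a\le0$. All five extensions are nondecreasing and Lipschitz. The function $h$ is 1-Lipschitz, and $\chi(a)=a$ in the gaps.

Consider

$$g=\psi\bigl(s+h(t+\beta(s)-s)+\varphi(s)\bigr).$$

It is built from the allowed gates, one of which has the arguments $s$ and $t+\beta(s)$. For $s\in[\frac12,4]$, the argument of $\psi$ equals $s^2+e^2+\frac32$, so $g=M_u$. By self-similarity, $g=M_u$ whenever $s\in64^j[\frac12,4]$ for an integer $j$.

For all other $s$, we have $\chi(s)=s\le M_u$. Hence $\min(g,\chi(s))\le M_u$ everywhere. Equality holds for $s\in64^j[1,2]$, since there $\chi(s)\ge M_u$.

Repeat this construction with all five functions rescaled by each of $2,4,8,16,32$. The maximum of the six results and 0 equals $M_u$ everywhere. This proves the Claim and Theorem 3.2.

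**6°.** If $\dim E\le2$, the circuit for $d$ uses only max. So $T_\varepsilon$ occurs only as in (6.4), with the constant first argument 0. The resulting formula is binary, continuous, and semialgebraic, as needed for Theorem 2.3.

### Proof of Theorem 4.1

**1°.** A *monotone circuit* is a composition of arbitrary nondecreasing real functions. We first convert a formula into such a circuit. For Boolean circuits with unknown inputs, a similar conversion is due to Ikenmeyer et al. [8].

Fix a box $B$ and a point $p\in B$, and consider only boxes that lie in $B$ and contain $p$. Write the interval computed for a node $g$ as $[g(p)-d_g^-,\ g(p)+d_g^+]$.

Let $g=G(u_1,\ldots,u_k)$. The product of the argument intervals is a union of $2^k$ boxes with the common corner $(u_1(p),\ldots,u_k(p))$ and with side lengths $d_{u_i}^\pm$. On each of these boxes, the suprema of $G-g(p)$ and of $g(p)-G$ are nondecreasing functions of the $k$ side lengths. We extend these functions to $\mathbb R^k$ by clamping their arguments.

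So $d_g^+$ and $d_g^-$ are maxima of $2^k$ such functions. A formula of length $\ell$ thus gives a monotone circuit with at most $2^{k+2}\ell$ gates, each with at most $k$ arguments. If the operations are continuous, so are the gates.

**2°.** We use two published results.

- Pudlák [13]: for a suitable $\kappa=\kappa(m)\le m$, every monotone real circuit with binary gates that decides whether a graph on $m$ vertices has a $\kappa$-clique has size $2^{\Omega((m/\log m)^{1/3})}$.
- Hrubeš and Pudlák [7]: for fixed $k$, a monotone real circuit of size $S$ with $k$-ary gates that computes a Boolean function of $M$ variables can be replaced by one of size $O(SM^{k-2})$ with unary and binary gates.

**3°.** We adapt the reduction of [5]. Let $m=\lfloor\sqrt n\rfloor$. Introduce 0–1 unknowns $z_a$ for the vertices $a=1,\ldots,m$, and $z_e$ for the pairs $e$ of vertices. Put

$$E_0=\sum_a z_a-\kappa,\qquad E_a=\sum_{e\ni a}z_e-(\kappa-1)z_a.$$

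All $E_j$ vanish exactly when $z$ describes a $\kappa$-clique. Since $|E_j|\le m$, this is equivalent to the single equation $\sum_j(m+1)^jE_j=0$. Write it as $\sum_iw_iz_i=\kappa$, with integer $w_i$.

Given a graph, use the following intervals:

- $[-|w_i|,|w_i|]$ for each vertex and each edge present;
- the single point $-w_e$ for each absent edge;
- the single point $\sum_iw_i-2\kappa$;
- the point 0 for the remaining variables.

The vertices of this box are given by $x_i=w_i(2z_i-1)$, with $z_e=0$ for absent edges. At each vertex, the sum of all $n$ values is $2(\sum_iw_iz_i-\kappa)$, and the sum of their squares is the same number $S_0$.

The variance is convex, so its maximum is attained at a vertex. This maximum equals $S_0/n$ if the graph has a $\kappa$-clique, and is at most $S_0/n-4/n^2$ otherwise. Rescale the data so that this gap exceeds $\delta$.

All these boxes contain the point given by $z=0$, and they grow when edges are added. By 1°, comparing the computed upper endpoint with a threshold gives a monotone circuit of size $O(\ell+n)$ for the clique problem. By 2°, $\ell\ge2^{n^{1/7}}$ for large $n$.

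### Proof of Theorem 5.1

Single-use expressions are exact [11], so we only need the converse.

**1°.** We begin with a property of continuous monotone circuits.

> Let $U(x,y,t)$ be computed on a box $I\times I\times J$ by continuous nondecreasing gates with at most two arguments. If $U(m,m,t)$ does not depend on $t$, then $U$ does not depend on $t$ on some smaller box $I'\times I'\times J'$.

All intervals here are closed and non-degenerate. For a node $g$, put $\hat g(m,t)=g(m,m,t)$. Call $g$ *free* if it does not depend on $t$ on $I\times I\times J$. Call it *bound* if $\hat g$ depends on $t$ on every subrectangle of $I\times J$. Both properties survive shrinking $I$ and $J$.

We show, node by node, that after shrinking each node is free or bound. This suffices, because $U$ is not bound. Constants, $x$, and $y$ are free, and $t$ is bound.

Let $g=G(u,v)$. If both arguments are free, so is $g$. So assume that $u$ is bound and $g$ is not. After shrinking, $\hat g(m,t)=\varphi(m)$.

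Since $u$ is bound and continuous, we can shrink $I$ and find $t_1<t_2$ in the lower third of $J$ such that $\hat u(m,t_1)<\hat u(m',t_2)$ for all $m,m'\in I$. Do the same in the upper third. Do both for $v$ as well, if $v$ is bound.

Let $J=[t_-,t_+]$. Every node $h$ satisfies $\hat h(\min(x,y),t)\le h(x,y,t)\le\hat h(\max(x,y),t)$. So for each bound argument $h$, all $m,x,y\in I$, and all $t$ in the middle third of $J$,

$$\hat h(m,t_-)\le h(x,y,t)\le\hat h(m,t_+). \tag{6.5}$$

If $v$ is bound, take $m=x$. If $v$ is free, use the intermediate value theorem to choose $m$ between $x$ and $y$, independently of $t$, with $\hat v(m,t)=v(x,y,t)$. In either case, (6.5) holds for both arguments. Applying $G$ gives $\varphi(m)\le g(x,y,t)\le\varphi(m)$. So $g$ is free on the middle third.

**2°.** Call a point *obstructing* for a multilinear $f$ if, for some three variables $x,y,t$, the polynomial $R=f_t$ satisfies

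$$R=0,\qquad R_xR_y\ne0,\qquad f_xR_y-f_yR_x\ne0 \tag{6.6}$$

at this point. We show that such a point excludes an exact continuous binary formula.

Fix the other variables and write $f=Q(x,y)+tR(x,y)$. The conditions (6.6) do not depend on $t$. Choose $t$ so that $(f_x,f_y)=\nabla Q+t\nabla R$ is orthogonal to $\nabla R$. By (6.6), this vector is then a nonzero tangent to the curve $R=0$, and both its coordinates are nonzero.

After reflecting axes, $f_x,f_y>0$ on a small box around this point, and $R=0$ is an increasing curve. Fix the lower corner of this box, with last coordinate $t_0$, and let the upper corner $(x,y,t)$ vary. The exact upper endpoint is

$$U=Q+t_0R+(t-t_0)\max(R,0).$$

By Part 1° of the preceding proof, an exact formula would give a continuous monotone circuit with binary gates for $U$. An increasing change of the variable $y$ turns the curve $R=0$ into the diagonal $x=y$.

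On the diagonal, $U$ does not depend on $t$. But every neighborhood of a diagonal point contains points with $R>0$, where $U$ does depend on $t$. This contradicts 1°.

**3°.** It remains to show that a multilinear $f$ without obstructing points has a single-use expression. We use induction on the number $n$ of variables on which $f$ depends. For $n\le2$, $f$ is either affine or of the form $a(x+b)(y+c)+d$.

For $n\ge3$, it suffices to find a set $S$ of variables, with $2\le|S|<n$, such that

$$f=P+gW, \tag{6.7}$$

where $g$ involves only the variables in $S$, and $P,W$ involve none of them. Indeed, up to affine changes of one variable or of the value, both $g$ and $P+vW$ (with a new variable $v$) are obtained from $f$ by fixing variables. So they have no obstructing points. By induction they have single-use expressions, and we substitute the first into the second.

**3.1°.** Suppose that some nonzero derivative $f_t$ has an irreducible factor $g$ whose set $S$ of variables has at least two elements. By multilinearity, $t\notin S$ and $f_t=gh$, where $h$ involves no variable from $S$.

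Fix $j\in S$ and write $g=x_jg_j+g^0$. Since $g$ is irreducible and linear in $x_j$, a polynomial that vanishes on the graph $x_j=-g^0/g_j$ is divisible by $g$. So $h$ and all $g_k$, $k\in S$, are nonzero on a dense part of this graph. There, the absence of obstructing points gives $f_jg_k-f_kg_j=0$ for all $k\in S$.

Consequently, the result $P$ of substituting $x_j=-g^0/g_j$ into $f$ has zero derivative in every variable from $S$. Its denominator involves only variables from $S$, so $P$ is a polynomial in the other variables. Now $f-P$ vanishes on the graph, so $f-P=gW$. By multilinearity, $W$ involves no variable from $S$. This is (6.7).

**3.2°.** Otherwise, every nonzero partial derivative is a constant times a product of factors of the form $x_j-a$. If $f$ is affine, we are done.

If not, $W=f_{ij}\ne0$ for some $i\ne j$. Then $f_i=(x_j-a)W$ and $f_j=(x_i-b)W$ for some constants $a,b$. So $f-(x_i-b)(x_j-a)W$ involves neither $x_i$ nor $x_j$. This is (6.7) with $S=\{i,j\}$, and the proof is complete.

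### Proof of Corollary 5.2

For $n=1$ we have $C=0$, and for $n=2$ we have $C=(x_1-x_2)(y_1-y_2)/4$.

For $n\ge3$, let $t=x_1$, $y_1$, and $y_2$ vary. Put $x_2=1$ and set all other values to 0. Then

$$nC=t(y_1-\mu_y)+(y_2-\mu_y),\qquad \mu_y=(y_1+y_2)/n.$$

The form $y_1-\mu_y$ involves both $y_1$ and $y_2$, and the two forms in parentheses have determinant $1-2/n\ne0$. So (6.6) holds at $y_1=y_2=0$, and Part 2° of the preceding proof applies.

### Proof of Corollary 5.3

Take $x=(x_1,x_2,x_3,1,-1,0,\ldots,0)$ and $y=(1,0,0,0,-1,0,\ldots,0)$. Put

$$q=x_1^2+x_2^2+x_3^2-(x_1+x_2+x_3)^2/n.$$

Then, near $x_1=x_2=x_3=0$,

$$\rho=\frac{1+x_1}{\sqrt{2(2+q)}}=\frac12+\frac{x_1}{2}-\frac q8+\text{terms of order at least 3}.$$

At the origin, the derivatives in $x_2$ and $x_3$ vanish. The five numbers (2.1) are

$$\frac12,\qquad -\frac{n-1}{4n},\qquad \frac1{4n},\qquad \frac{n-2}{16n},\qquad -\frac1{16n}.$$

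All are nonzero, so Theorem 2.1 applies.

## References

[1] M. Baader, M. Mirman, and M. Vechev, "Universal approximation with certified networks", *Proceedings of ICLR*, 2020.

[2] M. Černý, M. Rada, and O. Sokol, "The NP-hard problem of computing the maximal sample variance over interval data is solvable in almost linear time with high probability", arXiv:1905.07821.

[3] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[4] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions", *Israel Journal of Mathematics*, 1994, Vol. 85, pp. 19–56.

[5] S. Ferson, L. Ginzburg, V. Kreinovich, L. Longpré, and M. Aviles, "Exact bounds on finite populations of interval data", *Reliable Computing*, 2005, Vol. 11, No. 3, pp. 207–233.

[6] P. Hertling, "A lower bound for range enclosure in interval arithmetic", *Theoretical Computer Science*, 2002, Vol. 279, pp. 83–95.

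[7] P. Hrubeš and P. Pudlák, "A note on monotone real circuits", *Information Processing Letters*, 2018, Vol. 131, pp. 15–19.

[8] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, and K. Sreenivasaiah, "On the complexity of hazard-free circuits", *Journal of the ACM*, 2019, Vol. 66, No. 4.

[9] A. N. Kolmogorov, "On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition", *Doklady Akademii Nauk SSSR*, 1957, Vol. 114, pp. 953–956.

[10] M. Mirman, M. Baader, and M. Vechev, "The fundamental limits of interval arithmetic for neural networks", arXiv:2112.05235.

[11] R. E. Moore, *Interval Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1966.

[12] H. T. Nguyen, V. Kreinovich, V. Nesterov, and M. Nakamura, "On hardware support for interval computations and for soft computing: theorems", *IEEE Transactions on Fuzzy Systems*, 1997, Vol. 5, No. 1, pp. 108–127.

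[13] P. Pudlák, "Lower bounds for resolution and cutting plane proofs and monotone computations", *Journal of Symbolic Logic*, 1997, Vol. 62, No. 3, pp. 981–998.

[14] I. Volkovich, "Characterizing arithmetic read-once formulae", arXiv:1408.1995.
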